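# Precision Thresholds for Approximating PDEs with Neural Networks on Unknown Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Size bounds for neural networks that solve Dirichlet problems usually require a short description of the domain. The bound of Marwah, Lipton and Risteski does not. It assumes instead that the source is close, together with all its derivatives, to a small network and to the span of the first $k$ eigenfunctions. We ask how close the source must be when only $L^2$ distances are controlled. For constant coefficients on convex domains, we show that the critical precision for accuracy $\epsilon$ is $\exp(-\Theta(\sqrt\kappa\log^2(1/\epsilon)))$, where $\kappa$ bounds $\lambda_k/\lambda_1$. At finer precision, the solution network is larger than the source network by a factor independent of the dimension and of the domain. At coarser precision, it can require exponentially many parameters, with no complexity-theoretic assumption. On general smooth domains, no positive precision suffices.

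## 1 Introduction

A boundary value problem has three inputs: an operator, a source and a domain. In high dimensions, any of them can be too complicated for a small neural network to represent. Most approximation theorems therefore assume that all three are simple. The domain is taken to be the whole space, a cube, or a set whose distance function is itself a small network.

Marwah, Lipton and Risteski [2021], henceforth MLR, found an exception. Their size bound for linear elliptic equations contains no term for the domain. The reason is a spectral hypothesis. On the span $\Phi_k$ of the first $k$ Dirichlet eigenfunctions, the inverse of the operator $L$ is close to a polynomial in $L$, and a polynomial in $L$ is local. A source in $\Phi_k$ thus carries all the information about the boundary that the solution needs.

That information is extracted by repeated differentiation, so it is fragile. MLR protect it by assuming that every derivative of the source is approximated, and their first open problem concerns the sensitivity of their bound to the distance from $\Phi_k$. This leads us to the following.

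> **Question.** How close to $\Phi_k$ must a small network be, in $L^2$ alone, for the solution to have a small network when the domain has no short description?

For constant coefficients and convex domains, we determine the answer up to an absolute constant in the exponent. Polynomial precision is not enough, quasi-polynomial precision is, and the threshold does not depend on the dimension.

## 2 Overview of Results

To isolate the role of the domain, we keep the coefficients constant.

**Definition 1 (Dirichlet problem).** Let $\Omega\subset\mathbb R^d$ be bounded and open, let $A\succ0$ be a symmetric matrix, and let $c\ge0$. For $f\in L^2(\Omega)$, we write $u^\star\in H_0^1(\Omega)$ for the weak solution of
$$Lu:=-\operatorname{div}(A\nabla u)+cu=f.$$

**Theorem (Informal).** Let $\Omega$ be convex, and let $f$ be a network of size $N$ at relative $L^2(\Omega)$ distance $\eta$ from $\Phi_k$.

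- If $\log(1/\eta)\gg\sqrt\kappa\log^2(1/\epsilon)$, then $u^\star$ is approximable to accuracy $\epsilon$ with $O_{\kappa,\epsilon}(N)$ parameters.
- If $\log(1/\eta)\ll\sqrt\kappa\log^2(1/\epsilon)$, then $2^{\Omega(d)}$ parameters may be necessary, even when $N=O_{\kappa,\epsilon}(d)$.

The upper bound recovers the solution from short-range Gaussian averages of the source. The difficulty is that the source network is arbitrary outside $\Omega$, and we cannot test membership in $\Omega$. We use the zeros of the source to detect the boundary, and prove that its interior zeros rarely cause false alarms.

The lower bound starts from a radial function that is almost in $\Phi_k$ for every regular $q$-gon circumscribed about a disc. Its solution depends visibly on the orientation of the polygon. One convex body in $\mathbb R^d$ can store $2^{d-2}$ independent orientations.

**Organization of the paper.** Section 3 reviews earlier work and Section 4 fixes notation. The results are stated in Section 5 and proved in Section 6, with technical lemmas in the appendix. Section 7 gives a consequence for solution operators.

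## 3 Prior Work

MLR simulate $T\approx\kappa\log(1/\epsilon)$ steps of gradient descent for smooth variable coefficients, and their size bound carries a factor $d^{2T}$. Chen, Lu and Lu [2021] remove the spectral hypothesis by preconditioning, but work on $\mathbb R^d$. Later Barron space results treat nonlinear variational problems [Marwah et al., 2023] and regularity for variable leading coefficients [Chen et al., 2026], again on fixed model domains.

On more general domains, Grohs and Herrmann [2020], Beznea et al. [2022], and Kleinberg and Kruse [2026] obtain polynomial size bounds by emulating the walk on spheres. They need no spectral hypothesis, but each step of the walk uses the distance to the boundary. We know of no earlier precision threshold, or lower bound, in the setting of MLR.

Several of our ingredients are borrowed. Balancing polynomial degree against noise is standard in stable extrapolation [Demanet and Townsend, 2019]. Avoiding the roots of a polynomial to bound it from below is the idea behind the Cartan and Remez inequalities. The boundary layer of a polygon that approximates a curved domain is classical [Strang and Berger, 1973]. Our nonconvex example uses the fact that many tiny holes act as a potential [Rauch and Taylor, 1975; Cioranescu and Murat, 1982].

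## 4 Notation and Definitions

We write $\|\cdot\|_U$ for the $L^2(U)$ norm and omit $U$ when it is the whole space. Functions in $H_0^1(\Omega)$ are extended by zero. The letter $C$ denotes absolute constants, and $g$ is a standard Gaussian vector in $\mathbb R^d$.

**Definition 2 (Networks).** A network is an acyclic graph of units, each applying the identity, the ReLU or the square to an affine function of its inputs. Its size is the number of weights and biases. The depth and the real parameter values are unrestricted.

Sums, products, absolute values, minima and maxima cost $O(1)$ parameters each. Translating the input changes only biases.

**Definition 3 (Low eigenfunctions).** Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $L$. We denote by $\Phi_k$ the span of the first $k$ eigenfunctions, and by $f_{\rm span}$ the orthogonal projection of $f$ onto $\Phi_k$.

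For a standard Brownian motion $X$, put
$$P_\tau v(x)=\mathbb E\,v(x+\sqrt\tau g),\qquad S_\tau v(x)=\mathbb E_x\big[v(X_\tau);\,X_{[0,\tau]}\subset\Omega\big].$$
Then $S_\tau=e^{\tau\Delta/2}$ for the Dirichlet Laplacian. We use two published results.

**Proposition 1** (Carbery and Wright, 2001, Theorem 8). If $Q$ is a real polynomial of degree at most $D$ on $\mathbb R^d$ and $a>0$, then
$$\mathbb P\big(|Q(g)|<a\,(\mathbb E Q(g)^2)^{1/2}\big)\le CDa^{1/D}.$$

**Proposition 2** (Goldberg and Jerrum, 1995). A family of classifiers with $n$ real parameters, evaluated by $O(n)$ arithmetic operations and comparisons, has VC dimension $O(n^2)$.

## 5 Main Result

**Assumptions:**

(i) **Convexity.** The domain $\Omega$ is convex.

(ii) **Conditioning.** We have $\lambda_k\le\kappa\lambda_1$, where $\kappa\ge2$.

(iii) **Precision.** Some network $f_{\rm nn}$ of size $N$ satisfies
$$\|f-f_{\rm span}\|_\Omega+\|f-f_{\rm nn}\|_\Omega\le\eta\|f\|_\Omega .$$

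Nothing is assumed about the derivatives of $f_{\rm nn}$ or its values outside $\Omega$. We call a network $\hat u$ *$\epsilon$-accurate* if $\|\hat u-u^\star\|_\Omega\le\epsilon\|u^\star\|_\Omega$.

**Theorem 1 (Main Theorem).** There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$ and
$$H:=\sqrt\kappa\,\log^2(\kappa/\epsilon).$$

(a) If $\eta\le e^{-CH}$, every problem satisfying (i)–(iii) has an $\epsilon$-accurate network of size at most $e^{CH}N$.

(b) If $\eta\ge e^{-H/C}$ and $\epsilon\le\kappa^{-C}$, then for each $d\ge3$ there is a problem satisfying (i)–(iii) for which every $\epsilon$-accurate network has size at least $2^{d/3}/C$. In this problem $L=-\Delta+1$, the boundary is $C^\infty$, $f=f_{\rm nn}$, and $N\le C(d+\kappa^2\log^4(1/\epsilon))$.

Smoothness of the boundary cannot replace convexity.

**Theorem 2.** Let $d\ge2$, $L=-\Delta+1$, $f=f_{\rm nn}\equiv1$ and $\kappa=2$. For every $\eta>0$ and every $N'$, there are a bounded connected smooth domain and an index $k$ satisfying (ii) and (iii) such that no network of size at most $N'$ is $\frac1{100}$-accurate.

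**Remark 1.** Part (a) removes both the factor $d^{2T}$ and the derivative hypotheses of MLR, for constant coefficients and convex domains. Its overhead is quasi-polynomial in $1/\epsilon$, so the gain in size is for large $d$. By Theorem 2, the derivative hypotheses cannot simply be dropped on the general smooth domains that MLR allow.

**Remark 2.** In the lower bounds, $k$ and the volume of $\Omega$ are very large. Neither affects part (a), or the size bound of MLR, except through the eigenvalues.

## 6 Proof of Main Result

We first explain the exponent $H$. Inverting $L$ on $\Phi_k$ takes a polynomial of degree $T\approx\sqrt\kappa\log(1/\epsilon)$. We may ignore a boundary layer of width $\epsilon^{O(1)}$, but no wider, so derivatives must be taken at that scale. This amplifies errors by $\epsilon^{-O(T)}$. Sections 6.1–6.3 turn this calculation into a network. Sections 6.4–6.5 show that no other construction avoids the loss.

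### 6.1 A local formula for the solution

Our network will use $f_{\rm nn}$ only through translates. A linear change of variables preserves this form, as well as convexity and relative errors. After rescaling, we may therefore assume
$$A=I,\qquad 1/\kappa\le\lambda_1\le\lambda_k\le1,\qquad \|f_{\rm span}\|=1 .$$
Every $v\in\Phi_k$ then satisfies $\|\nabla v\|\le\|v\|$, and Plancherel's theorem gives
$$\mathbb E\|v(\cdot+\sigma g)-v\|^2\le\sigma^2\|v\|^2.\tag{1}$$

Let $\theta=(\epsilon/\kappa)^{C_0}$ and set
$$T=\lceil\sqrt\kappa\log(2/\theta)\rceil,\qquad D=68T,\qquad \alpha=\theta^{8D},$$
$$J=\lceil\alpha^{-3}\rceil,\qquad \nu=\lceil11\log(1/\alpha)\rceil,\qquad r=\theta^{32},\qquad t=\theta^{67}.$$
We take the absolute constant $C_0$ large, so that $\theta$ is small and $\kappa^2,D,\nu\le\theta^{-1/4}$. Since $\log(1/\alpha)=O(H)$, the hypothesis of part (a) gives
$$\|f_{\rm nn}-f_{\rm span}\|_\Omega\le\alpha^3.\tag{2}$$

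To avoid factors of $d$, we measure depth in $\Omega$ by Gaussian mass. Define
$$G_a=\{x:\mathbb P(x+ag\in\Omega)\ge3/4\}.$$

**Lemma 1 (Deep points).** For every $a>0$:

1. $G_a$ is a convex subset of $\Omega$.
2. If $v\in\Phi_k$, then $\|v\|_{\mathbb R^d\setminus G_a}\le2a\|v\|$.
3. If $\tau\le2\theta^2a^2$, Brownian motion started in $G_a$ leaves $\Omega$ by time $\tau$ with probability at most $\alpha^8$. Consequently, $\|(P_\tau-S_\tau)v\|_{G_a}\le\alpha^4\|v\|$ for all $v\in L^2$.

*Proof.* The function $x\mapsto\mathbb P(x+ag\in\Omega)$ is log-concave by Prékopa's theorem, and is at most $1/2$ outside $\Omega$. This proves part 1. For $x\notin G_a$ we have $\mathbb E|v(x+ag)-v(x)|^2\ge v(x)^2/4$, so part 2 follows from (1).

Let $x\in G_a$. The convex set $K=(\Omega-x)/a$ has Gaussian measure at least $3/4>\mathbb P(g_1\le2/3)$. By separation, it contains the centered ball of radius $2/3$. Its Minkowski functional is therefore $\frac32$-Lipschitz, with median at most $1$. For $\tau\le a^2/4$, Gaussian concentration gives
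$$\mathbb P(x+\sqrt\tau g\notin\Omega)\le\exp\!\big(-\tfrac29(a/\sqrt\tau-1)^2\big)\le e^{-a^2/(18\tau)}.$$
A path that reaches $\partial\Omega$ before time $\tau$ ends beyond a supporting hyperplane with conditional probability $1/2$. The exit probability is thus at most $2e^{-1/(36\theta^2)}\le\alpha^8$. Finally, Cauchy–Schwarz gives $|(P_\tau-S_\tau)v|^2\le\alpha^8P_\tau(v^2)$ on $G_a$, which we integrate. ∎

**Lemma 2 (Short-time inversion).** There are weights $w_0,\dots,w_T$, depending only on $c,\kappa,\epsilon$, with $W:=\sum_j|w_j|\le\theta^{-D}$, such that
$$u:=\sum_{j=0}^Tw_jS_{jt}f_{\rm span}\in\Phi_k$$
satisfies $\|u-L^{-1}f_{\rm span}\|\le3\kappa\theta$. In particular, $\|u\|\le2\kappa$.

*Proof.* The rescaled Chebyshev polynomial of degree $T+1$ gives a polynomial $p$ of degree $T$ with
$$|1-\lambda p(\lambda)|\le2e^{-2(T+1)/\sqrt{2\kappa}}\le\theta\qquad\text{on }[1/(2\kappa),1].$$
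Since $|p|\le4$ on $[1/2,1]$, the absolute values of its coefficients sum to at most $C^T$.

Let $L_t=c+\frac2t(I-S_t)$. An eigenfunction in $\Phi_k$ with eigenvalue $\lambda$ is an eigenfunction of $L_t$ with eigenvalue in $[(1-t)\lambda,\lambda]$. Hence $u=p(L_t)f_{\rm span}$ has error at most $2\kappa(\theta+t)$. Expanding in powers of $S_t$ and using $c\le1$ gives $W\le(C/t)^T\le\theta^{-68T}$. ∎

### 6.2 Detecting the boundary from the source

At deep points, we can replace $S_{jt}$ by $P_{jt}$ and sample. Near the boundary, the result may be arbitrarily large and must be suppressed. For this purpose, define the *probe*
$$\Gamma(x,g)=\min_{0\le i\le J}|f_{\rm nn}(x_i)|,\qquad x_i=x+\tfrac iJ\,rg .$$
A segment cannot leave $\Omega$ without passing a point of $\Omega$ where the source is small.

**Lemma 3 (Exits are detected).**
$$\mathbb E\int_\Omega\Gamma(x,g)^2\,\mathbf 1[x+rg\notin\Omega]\,dx\le6\alpha^3 .$$

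*Proof.* On this event there is an $i<J$ with $x_i\in\Omega$ and $x_{i+1}\notin\Omega$. Since $f_{\rm span}(x_{i+1})=0$,
$$\Gamma(x,g)\le|(f_{\rm nn}-f_{\rm span})\mathbf 1_\Omega|(x_i)+|f_{\rm span}(x_i)-f_{\rm span}(x_{i+1})|.$$
Square, sum over $i$ and integrate. By (1) and (2), the result is at most $2J(\alpha^6+r^2/J^2)\le6\alpha^3$. ∎

The probe is also small near interior zeros of the source, where the solution need not be small. The next lemma, proved in Appendix A, shows that this costs little.

**Lemma 4 (False alarms are rare).**
$$\mathbb E\int u(x)^2\,\mathbf 1\big[\Gamma(x,g)<\alpha|u(x)|\big]\,dx\le C\kappa^2\theta .$$

### 6.3 Assembling the network

Draw independent Gaussian vectors $g^1,\dots,g^J$ and $\tilde g^1,\dots,\tilde g^\nu$. Define
$$U(x)=\frac1J\sum_{l=1}^J\sum_{j=0}^Tw_jf_{\rm nn}(x+\sqrt{jt}\,g^l),\qquad
\mathcal E(x)=\frac1\alpha\min_{l\le\nu}\Gamma(x,\tilde g^l),$$
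and clip the first quantity by the second:
$$\hat u=\max\{-\mathcal E,\min\{\mathcal E,U\}\}.$$
This is a network of size $O((T+\nu)JN)\le e^{CH}N$.

**Proposition 3.** Under (2), $\ \mathbb E\|\hat u-L^{-1}f_{\rm span}\|_\Omega^2\le\epsilon^2/4$.

*Proof.* We always have $\mathcal E\le|f_{\rm nn}|/\alpha$.

On $\Omega\setminus G_r$, we use $|\hat u-u|\le\mathcal E+|u|$. Lemma 1 gives $\|u\|_{\Omega\setminus G_r}\le4\kappa r$. At a point of this set, all $\nu$ probes end inside $\Omega$ with probability at most $(3/4)^\nu\le\alpha^3$. Together with Lemma 3, this gives
$$\mathbb E\|\mathcal E\|^2_{\Omega\setminus G_r}\le\alpha^{-2}(6\nu\alpha^3+4\alpha^3)\le C\nu\alpha .$$

On $G_r$, let $\bar U$ be defined like $U$, with $f_{\rm nn}\mathbf 1_\Omega$ in place of $f_{\rm nn}$. Clipping is $1$-Lipschitz, so
$$|\hat u-u|\le\tfrac2\alpha|f_{\rm nn}|\,\mathbf 1[U\ne\bar U]+|\bar U-u|+|u|\,\mathbf 1[\mathcal E<|u|].$$
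We bound the expected squared $L^2(G_r)$ norm of each term. Lemma 1(3) applies because $Tt\le\theta^2r^2$.

- At each point, $\mathbb P(U\ne\bar U)\le J(T+1)\alpha^8$. The first term contributes at most $CT\alpha^3$.
- We have $\|\mathbb E\bar U-u\|_{G_r}\le W(\alpha^3+\alpha^4)$, and the integrated variance of $\bar U$ is at most $4W^2/J$. Since $W\le\alpha^{-1/8}$, the second term contributes at most $C\alpha$.
- By Lemma 4 and a union bound, the third term contributes at most $C\nu\kappa^2\theta\le C\theta^{1/2}$.

Thus $\mathbb E\|\hat u-u\|_\Omega^2\le C\theta^{1/2}$. Lemma 2 and the choice of $\theta$ finish the proof. ∎

**Proof of Theorem 1(a).** Fix a realization with error at most $\epsilon/2$. We have $\|u^\star-L^{-1}f_{\rm span}\|\le2\kappa\eta\le\epsilon/2$ and $\|u^\star\|\ge\|L^{-1}f_{\rm span}\|\ge1$. Hence this realization is $\epsilon$-accurate. ∎

### 6.4 One source for two polygons

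For the lower bound, we discard the normalization and parameters of Section 6.1.

**Proposition 4.** There is an absolute constant $C_1$ such that the following holds for integers $q\ge\kappa^{C_1}$ and $m=\lceil\sqrt\kappa\log q\rceil$. There are two regular $q$-gons $\Pi_0,\Pi_1$ circumscribed about a centered disc $B$, a network $f_\circ$ of size $O(m^4)$ vanishing outside $B$, and functions $f_0,f_1$ of norm one, such that:

1. Each $f_i$ is a combination of Dirichlet eigenfunctions of $-\Delta+1$ on $\Pi_i$ with eigenvalues less than $\kappa$.
2. $\|f_i-f_\circ\|\le q^{-m/2}$ for $i=0,1$.
3. The corresponding solutions satisfy $\|u_0-u_1\|_B\ge q^{-C_1}$.

We first take $B$ to be the unit disc, with one circumscribed $q$-gon $\Pi$. Let $\mathcal V\subset H_0^1(\Pi)$ consist of the functions invariant under rotation by $2\pi/q$. Write $\bar v(\varrho)$ for the mean of $v$ on the circle of radius $\varrho$. Put $R=Cm^3$ for a large absolute constant $C$. Taking $C_1$ large ensures that $q$ is large and $\kappa R^2\le q/4$.

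The next two lemmas are proved in Appendix B. The first says that the boundary layer of an eigenfunction varies very slowly with the eigenvalue.

**Lemma 5 (Boundary layer).** There is a holomorphic map $V$ from $\{|\mu|\le q^2/2\}$ to $L^2(\Pi)$, with $\|V(\mu)\|\le Cq^3$, with the following property. Every eigenfunction $\varphi\in\mathcal V$ of $-\Delta$ with eigenvalue $\mu\le q^2/2$ can be normalized by $\bar\varphi(1)=1$, and then
$$\varphi=(\bar\varphi(|x|)-1)\mathbf 1_B+V(\mu),\qquad\|\varphi\|\le Cq^7 .$$

**Lemma 6 (Cancelling weights).** There are distinct eigenvalues $\mu_0,\dots,\mu_m$ of $-\Delta$ on $\mathcal V$, with $\Lambda_i:=1+\mu_i/R^2<\kappa$, and real weights $\beta_i$ such that
$$\sum_i|\beta_i|=1,\qquad\sum_i\beta_i\mu_i^j=0\quad(0\le j<m),\qquad\Big|\sum_i\beta_i/\Lambda_i\Big|\ge q^{-C}.$$

*Proof of Proposition 4.* Let $\varphi_i$ be the corresponding eigenfunctions, normalized as in Lemma 5. Put
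$$h=\sum_i\beta_i\varphi_i,\qquad v=\sum_i\frac{\beta_i}{\Lambda_i}\varphi_i,\qquad h_\circ=\sum_i\beta_i(\bar\varphi_i(|x|)-1)\mathbf 1_B .$$
Then $(1-R^{-2}\Delta)v=h$ and $\|v\|\le\|h\|\le Cq^7$. Also $\|v\|_{H^1}\le K:=Cq^8$.

*The source is almost radial.* All $\mu_i$ lie in $[0,q/4]$. On this interval, Cauchy's estimates show that $V$ is within $Cq^{3-m}$ of its Taylor polynomial of degree $m-1$. The weights annihilate that polynomial, so
$$\|h-h_\circ\|=\Big\|\sum_i\beta_iV(\mu_i)\Big\|\le Cq^{3-m}.$$

*The solution is not almost radial.* Let $b=\bar v(1)=\sum_i\beta_i/\Lambda_i$, so that $q^{-C}\le|b|\le1$. Let $I$ be the arc of half-length $a=(b/(3K))^2$ centered at a point where $\partial B$ touches $\partial\Pi$. The radial segments from $I$ to $\partial\Pi$ have length at most $a^2$. Cauchy–Schwarz along them gives $\|v\|_{L^2(I)}\le aK$. Therefore
$$\|v-b\|_{L^2(\partial B)}\ge\sqrt{2a}\,|b|-aK\ge b^2/(3K).$$
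For $F=v-\bar v(|x|)$, the divergence theorem gives
$$\|F\|^2_{L^2(\partial B)}=\int_B\operatorname{div}(xF^2)\le3K\|F\|_B.$$
Hence $\|F\|_B\ge q^{-C}$, and in particular $\|h\|\ge q^{-C}$. The average of $\|v-v\circ O\|_B^2$ over rotations $O$ is $2\|F\|_B^2$. Fix $O$ with $\|v-v\circ O\|_B\ge q^{-C}$.

*The radial part is close to a small network.* On $[0,1]$ we have $\bar\varphi_i(\varrho)=a_iJ_0(\sqrt{\mu_i}\varrho)$, where $J_0$ is the Bessel function. Since $J_0\ge1/2$ on $[0,1]$ and $\|\varphi_i\|\le Cq^7$, we have $|a_i|\le Cq^8$. Thus $h_\circ(x)=G(\min\{|x|^2,1\})$ for an entire function $G$ with $G(1)=0$, whose $j$-th Taylor coefficient is at most $Cq^8(\kappa R^2)^j/j!^2$ in modulus. Truncate at degree $C(\sqrt\kappa R+m\log q)=O(m^4)$, and subtract the value of the truncation at $1$. Horner's rule gives a network of size $O(m^4)$ that vanishes outside $B$ and is within $q^{-m}$ of $h_\circ$.

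Finally, dilate the plane by $R$ and normalize. We take $f_0,f_1$ to be the images of $h$ and $h\circ O$. Relative errors change by factors of at most $q^C$, and $q^{C-m}\le q^{-m/2}$ because $m\ge\log q$ is large. ∎

### 6.5 Storing many polygons in one convex body

We need two elementary lemmas.

**Lemma 7 (Approximate eigenfunctions).** Let $L=-\Delta+1$ on $\Omega$, and let $k$ count the eigenvalues that are at most $\kappa$. Suppose $1\le\lambda<\kappa$ and that $\Psi\in H_0^1(\Omega)$ satisfies $|\langle(L-\lambda)\Psi,\phi\rangle|\le\gamma\|\phi\|_{H^1}$ for all $\phi\in C_c^\infty(\Omega)$. Then
$$\operatorname{dist}_{L^2}(\Psi,\Phi_k)\le\frac{\gamma\sqrt\kappa}{\kappa-\lambda},\qquad\|L^{-1}\Psi-\Psi/\lambda\|\le\gamma .$$

*Proof.* The hypothesis says that $\|L^{-1/2}(L-\lambda)\Psi\|\le\gamma$. Expand $\Psi$ in eigenfunctions and use $L\ge1$. ∎

This choice of $k$ satisfies (ii), since $\lambda_1\ge1$.

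**Lemma 8 (Counting).** Let $Z\subset\mathbb R^d$, let $z_1,\dots,z_M\in\mathbb R^d$ with $M\ge2$, and let $v_0,v_1\in L^2(Z)$ satisfy $\delta_0:=\|v_0-v_1\|_Z>0$. Suppose that for each $\omega\in\{0,1\}^M$ some network $h_\omega$ of size at most $N'$ satisfies
$$\sum_{a=1}^M\|h_\omega(\cdot+z_a)-v_{\omega(a)}\|_Z^2\le M(\delta_0/20)^2 .$$
Then $M\le CN'^2\log(Md)$.

*Proof.* Draw $\zeta\in Z$ with density $|v_0-v_1|^2/\delta_0^2$. Guess $\omega(a)$ by comparing $h_\omega(\zeta+z_a)$ with the midpoint of $v_0(\zeta)$ and $v_1(\zeta)$. A wrong guess requires an error of at least $|v_0(\zeta)-v_1(\zeta)|/2$, so the expected fraction of wrong guesses is at most $1/100$.

Hence, for some $\zeta$, at least half of the strings $\omega$ are recovered with at most $M/50$ errors. A Hamming ball of that radius has at most $2^{M/4}$ elements. Thresholded networks therefore realize at least $2^{3M/4-1}$ patterns on $M$ fixed points.

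There are at most $(N'+d)^{CN'}$ architectures. By Proposition 2 and Sauer's lemma, each realizes at most $(M+1)^{CN'^2}$ patterns. Taking logarithms proves the claim. ∎

**Proof of Theorem 1(b).** Apply Proposition 4 with $q=\lfloor\epsilon^{-1/(C_1+1)}\rfloor$. If the constant $C$ in the theorem is large enough, this $q$ is admissible, and
$$\|u_0-u_1\|_B\ge100\epsilon,\qquad\eta_0:=q^{-m/2}\le\min\{\epsilon/2,\ e^{-H/C}/4\}.$$
Let $n=d-2$ and $M=2^n$, and write points as $(x,y)\in\mathbb R^2\times\mathbb R^n$. We let a length $l$ tend to infinity with everything else fixed.

*The source.* Let $\chi$ be the symmetric hat function on $[1,2]$ with $L^2$ norm one. Define
$$f(x,y)=f_\circ(x)\prod_{j=1}^nl^{-1/2}\chi\big(\min\{y_j,l^2-y_j\}/l\big).$$
This is a network of size $O(d+m^4)$. For large $l$, it equals $\sum_{a\in\{0,1\}^n}f_\circ\otimes\chi_a$. The $\chi_a$ are translates of one function of norm one, and $\|\nabla\chi_a\|\to0$. They are supported on disjoint cubes $Y_a\subset(0,l^2)^n$ near the vertices $l^2a$.

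*The domains.* For $\omega:\{0,1\}^n\to\{0,1\}$, let $K_\omega$ be the interior of the convex hull of the sets $\Pi_{\omega(a)}\times\{l^2a\}$. Any representation of $y\in Y_a$ as a convex combination of vertices gives weight at most $\delta=2n/l$ to the vertices other than $l^2a$. Each polygon contains the origin and lies in twice the other. The slice of $K_\omega$ above $y$ therefore lies between $(1-\delta)\Pi_{\omega(a)}$ and $(1+\delta)\Pi_{\omega(a)}$. Choose a smooth convex domain $\Omega=\Omega_\omega\subset K_\omega$ containing all the compact sets $(1-2\delta)\overline{\Pi}_{\omega(a)}\times Y_a$.

*The solutions.* Let $\varphi$ be an eigenfunction occurring in $f_{\omega(a)}$, with eigenvalue $\lambda$. Put $\varphi^-=\varphi(\cdot/(1-2\delta))$ and $\varphi^+=\varphi(\cdot/(1+\delta))$. Both converge to $\varphi$ in $H^1(\mathbb R^2)$, and $\varphi^-\otimes\chi_a\in H_0^1(\Omega)$. The function $\varphi^+$ is an eigenfunction on $(1+\delta)\Pi_{\omega(a)}$, with eigenvalue $\lambda^+\to\lambda$. Testing slice by slice gives, for $\phi\in C_c^\infty(\Omega)$,
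$$\big|\langle(L-\lambda^+)(\varphi^+\otimes\chi_a),\phi\rangle\big|=\Big|\int\varphi^+\,\nabla\chi_a\cdot\nabla_y\phi\Big|\le o(1)\|\phi\|_{H^1}.$$
So Lemma 7 applies to $\varphi^-\otimes\chi_a$ with $\gamma=o(1)$.

Sum over the finitely many $\varphi$ and $a$, and use $\|f_i-f_\circ\|\le\eta_0$. For large $l$ and every $\omega$, we obtain
$$\|f-f_{\rm span}\|_\Omega\le2\eta_0\sqrt M,\qquad\Big\|u^\star-\sum_au_{\omega(a)}\otimes\chi_a\Big\|_\Omega\le2\eta_0\sqrt M,$$
and $\sqrt M/2\le\|f\|_\Omega\le2\sqrt M$. In particular, (i)–(iii) hold.

Since $\|u^\star\|\le\|f\|_\Omega$, an $\epsilon$-accurate network is within $3\epsilon\sqrt M$ of $\sum_au_{\omega(a)}\otimes\chi_a$ on $\Omega$. Suppose that every $\Omega_\omega$ admits one of size at most $N'$. Apply Lemma 8 with $Z=(1-2\delta)B\times Y_0$ and $v_i=u_i\otimes\chi_0$, for which $\delta_0\ge60\epsilon$ when $l$ is large. It gives $2^{d-2}\le CN'^2d$, and hence $N'\ge2^{d/3}/C$. ∎

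Theorem 2 follows from the same two lemmas and is proved in Appendix C.

## 7 Applications to Learning Operators

MLR interpret their construction as one architecture that serves a family of coefficients. Ours serves a family of domains. The random map $f_{\rm nn}\mapsto\hat u$ depends on the coefficients, the spectral window and $\epsilon$, but not on $\Omega$. Moreover, Proposition 3 uses only that $f_{\rm nn}$ is a measurable function satisfying (2). This yields a stability estimate in which networks do not appear.

**Corollary 1.** Let $\Omega_0,\Omega_1\subset\mathbb R^d$ be bounded, open and convex, with the same coefficients $A,c$. For $i=0,1$, let $f_i\in\Phi_{k_i}(\Omega_i)$ have norm one, and suppose that the first $k_i$ eigenvalues lie in $[1/\kappa,1]$. Then the solutions satisfy
$$\|f_0-f_1\|_{\Omega_0\cap\Omega_1}\le e^{-CH}\quad\Longrightarrow\quad\|u_0-u_1\|_{\Omega_0\cap\Omega_1}\le\epsilon .$$

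*Proof.* The function equal to $f_0$ on $\Omega_0$ and to $f_1$ elsewhere satisfies (2) for both problems. By Proposition 3, the same random $\hat u$ is within $\epsilon/2$ of both solutions in root mean square. ∎

For $\epsilon\le\kappa^{-C}$, Proposition 4 shows that the exponent has the right order already in the plane. For fixed $\kappa$, a band-limited source known to precision $\eta$ on an unknown convex domain thus determines its solution to accuracy $\exp(-\Theta(\sqrt{\log(1/\eta)}))$ in the worst case. In particular, no solution operator that sees only the source can be Hölder stable on this class.

## 8 Conclusion and Future Work

Closeness to low eigenfunctions can replace a description of a convex domain, provided that the precision is $\exp(-\Theta(\sqrt\kappa\log^2(1/\epsilon)))$. Across this threshold, the worst-case overhead changes from independent of $d$ to exponential in $d$.

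Three questions remain. Our upper bound does not cover variable coefficients, for which one would need a counterpart of Lemma 4. We do not know whether the overhead in Theorem 1(a) can be made polynomial in $1/\epsilon$. Finally, our lower bounds use very large $k$, and the threshold may be different when $k$ is polynomial in $d$.

## A Proof of Lemma 4

We use the notation of Sections 6.1–6.2, and put $s=\theta^4$ and $\rho=\theta^{30}$.

**Local polynomials.** Let $h\in\Phi_k$ solve $S_sh=f_{\rm span}$, so that $\|h\|\le2$. Put $F=P_sh$. Since $u=\sum_jw_jS_{s+jt}h$, Lemma 1(3) with $a=\theta$ and (2) give
$$\|F-f_{\rm nn}\|_{G_\theta}\le2\alpha^3,\qquad\Big\|u-\sum_jw_jP_{jt}F\Big\|_{G_\theta}\le2W\alpha^4.\tag{3}$$

Let $Q_z$ be the Taylor polynomial of degree $D$ of $v\mapsto F(z+v)$ at $0$. For $0\le\sigma\le2\rho$ and $n=D+1$, Plancherel's theorem gives
$$\mathbb E\int|F(z+\sigma g)-Q_z(\sigma g)|^2dz\le\int|\hat h(\xi)|^2e^{-s|\xi|^2}\,\frac{\mathbb E|\sigma\,\xi\cdot g|^{2n}}{n!^2}\,d\xi\le4\Big(\frac{2\sigma^2}s\Big)^n\le\alpha^6.\tag{4}$$
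Here we used $\mathbb Eg_1^{2n}\le2^nn!$ and $y^ne^{-y}\le n!$.

Define
$$\Xi_z(g)=\sum_jw_jQ_z(\sqrt{jt}\,g),$$
a polynomial in $g$ of degree at most $D$. By (3) and (4), the function $e_1(z)=|u(z)-\mathbb E\,\Xi_z|\,\mathbf 1_{G_\theta}(z)$ has norm at most $CW\alpha^3\le C\alpha^2$.

**A random base point.** Let $\sigma_0$ be uniform on $[0,\rho]$ and independent of $g$. Set $z=x-\sigma_0g$. By translation invariance, integration against $dx\,d\mathbb P$ is the same as integration against $dz\,d\mathbb P$. The probe points are $x_i=z+(\sigma_0+ir/J)g$. Put
$$e_2=\max_i|f_{\rm nn}(x_i)-Q_z(x_i-z)|\,\mathbf 1_{G_\theta}(x_i).$$
By (3) and (4), $\mathbb E\int e_2^2\,dx\le C(J+1)\alpha^6\le C\alpha^3$.

**Exceptional events.** The *weight* of an event $E$ is $\mathbb E\int u(x)^2\mathbf 1_E\,dx$. We discard four events.

(a) *One of $z,x,x_J$ is outside $G_\theta$, or $|u(x)|>2|u(z)|$.* Each of these points has the form $x+\sigma g$ with $|\sigma|\le\rho$ and $\sigma$ independent of $g$. Also, $|u(x)|>2|u(z)|$ implies $|u(x)|\le2|u(x)-u(z)|$. By (1) and Lemma 1(2), the weight is at most $C\kappa^2\theta^2$.

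(b) *Either $e_1(z)>|u(x)|/4$ or $e_2>\alpha|u(x)|$.* The bounds on $e_1$ and $e_2$ give weight at most $C\alpha$.

(c) *$|\Xi_z(g)|<\theta^{2D}|\mathbb E\,\Xi_z|$.* For each fixed $z$, Proposition 1 bounds the probability by $CD\theta^2\le C\theta$.

(d) *The polynomial $Y(\sigma)=Q_z(\sigma g)$ is nonzero, and $\sigma_0$ is within $2r$ of the real part of one of its roots.* For fixed $z$ and $g$, the probability is at most $4Dr/\rho\le4\theta$.

Outside (a) we have $u(x)^2\le4u(z)^2$. Integrating in $z$, events (c) and (d) therefore add weight at most $C\kappa^2\theta$. The total discarded weight is at most $C\kappa^2\theta$.

**Conclusion.** Suppose that none of these events occurs and that $u(x)\ne0$. Excluding (a) and (b) gives $|\mathbb E\,\Xi_z|\ge|u(x)|/4$. Since $\sqrt{Tt}\le\rho$, excluding (c) gives
$$\max_{[0,\rho]}|Y|\ge|\Xi_z(g)|/W\ge\theta^{3D}|u(x)|/4 .$$
Excluding (d), every $\sigma\in[\sigma_0,\sigma_0+r]$ is at distance at least $r$ from all roots of $Y$. It is also within $2\rho$ of every point of $[0,\rho]$. Comparing linear factors,
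$$|Y(\sigma)|\ge(1+2\rho/r)^{-D}\max_{[0,\rho]}|Y|\ge\theta^{6D}|u(x)|/4\ge2\alpha|u(x)| .$$
All the $x_i$ lie in $G_\theta$, because that set is convex. Hence $\Gamma(x,g)\ge2\alpha|u(x)|-e_2\ge\alpha|u(x)|$. ∎

## B Technical Lemmas: Regular Polygons

### B.1 Proof of Lemma 5

Let $\mathcal V_0=\{v\in\mathcal V:\bar v(\varrho)=0\text{ for }0<\varrho\le1\}$. Inside $B$, such a function has only angular frequencies of modulus at least $q$. Outside $B$, it vanishes at the ends of radial segments of length $O(q^{-2})$. For large $q$, it follows that
$$\|v\|\le q^{-1}\|\nabla v\|\qquad(v\in\mathcal V_0).$$

The function $e(x)=\operatorname{dist}(x,\Pi^c)$ is $1$-Lipschitz and has $\bar e(1)\ge q^{-2}/C$. Hence
$$\psi=\frac{e-(\bar e(|x|)-\bar e(1))\mathbf 1_B}{\bar e(1)}$$
belongs to $\mathcal V$, has $\bar\psi=1$ on $(0,1]$, and satisfies $\|\psi\|_{H^1}\le Cq^2$.

For complex $|\mu|\le q^2/2$, the Lax–Milgram theorem gives a unique $V(\mu)\in\psi+\mathcal V_0$ with
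$$\langle\nabla V(\mu),\nabla v\rangle=\mu\langle V(\mu),v\rangle\qquad(v\in\mathcal V_0).$$
It is holomorphic in $\mu$, and $\|V(\mu)\|_{H^1}\le Cq^3$.

Now let $\varphi$ be an eigenfunction as in the lemma. Put $y=\bar\varphi$, $b=y(1)$ and $\varphi_\circ=(y(|x|)-b)\mathbf 1_B\in H_0^1(B)$. This radial function is orthogonal to $\mathcal V_0$ both in $L^2$ and in the Dirichlet form. Since $\varphi-\varphi_\circ\in b\psi+\mathcal V_0$, uniqueness gives
$$\varphi=\varphi_\circ+bV(\mu).$$

Test the eigenvalue equation with $\psi$. We have $\langle\nabla\varphi_\circ,\nabla\psi\rangle=0$ and $\langle\varphi_\circ,\psi\rangle=\int_B\varphi_\circ$, so $|\mu\int_B\varphi_\circ|\le Cq^7|b|$. On $(0,1)$, the mean satisfies $(\varrho y')'=-\mu\varrho y$. Integrating this equation against $1$ and against $\varrho y'$ gives
$$2\pi y'(1^-)=-\mu\int_B(\varphi_\circ+b),\qquad2\mu\int_0^1y^2\varrho\,d\varrho=y'(1^-)^2+\mu b^2 .$$
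Since $\Pi\subset2B$, we have $\mu\ge1$. It follows that $\|\varphi\|\le Cq^7|b|$. In particular $b\ne0$, and we can normalize to $b=1$. ∎

### B.2 Proof of Lemma 6

The $j$-th positive zero $\zeta_j$ of $J_0$ lies in $((j-\frac14)\pi,j\pi)$ [Watson, 1944, Chapter XV]. On the unit disc, invariant eigenfunctions of nonzero angular frequency have eigenvalue at least $q^2$. Apply the min–max principle, within the invariant class, to $B\subset\Pi\subset B/\cos(\pi/q)$. For $j\pi\le q$, the square root of the $j$-th eigenvalue on $\mathcal V$ lies in
$$[\zeta_j\cos(\pi/q),\ \zeta_j]\subset[(j-1)\pi,\ j\pi].$$

Let $\ell=(\kappa-1)/2$, and let $y_0,\dots,y_m$ be the extremal points of the Chebyshev polynomial of degree $m$ on $[1,1+\ell]$. They are at least $\ell/m^2$ apart. Choose eigenvalues with $|\sqrt{\mu_i}-R\sqrt{y_i-1}|\le\pi$, so that $|\Lambda_i-y_i|\le C\sqrt{y_i}/R$. Since $R$ is a large multiple of $m^3$, we have $\Lambda_i<\kappa$. Moreover, all ratios $\Lambda_i/y_i$ and $(\Lambda_i-\Lambda_j)/(y_i-y_j)$ are within $1/(2m)$ of $1$.

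Take the divided-difference weights $\beta_i'=\prod_{j\ne i}(\Lambda_i-\Lambda_j)^{-1}$. They annihilate polynomials of degree less than $m$, and $|\sum_i\beta_i'/\Lambda_i|=\prod_i\Lambda_i^{-1}$. After normalizing, it remains to show that
$$\Big(\sum_i|\beta_i'|\Big)\prod_i\Lambda_i\le q^C.$$

Replacing each $\Lambda_i$ by $y_i$ changes the left side by a bounded factor. For the nodes $y_i$, the sum of absolute weights is the leading coefficient $2^{m-1}(2/\ell)^m$ of the Chebyshev polynomial, because its values there alternate between $\pm1$. Put $\cosh a=1+2/\ell$. The monic polynomial with zeros $\cos(i\pi/m)$, $0\le i\le m$, equals $2^{1-m}\sinh a\,\sinh(ma)$ at $\cosh a$. Thus
$$\prod_iy_i=(\ell/2)^{m+1}\,2^{1-m}\sinh a\,\sinh(ma).$$
The product of the two quantities is $\sqrt{1+\ell}\,\sinh(ma)$. Finally, $a\le\sinh a=2\sqrt{1+\ell}/\ell\le8/\sqrt\kappa$, so this product is at most $q^C$. ∎

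## C Proof of Theorem 2

Fix $M\ge2$ so large that the conclusion of Lemma 8 fails for $N'$. We let an integer $l$ tend to infinity.

Remove a closed ball from the center of the torus $(\mathbb R/l^{-1}\mathbb Z)^d$. The first eigenvalue of $-\Delta$, with a Dirichlet condition on the ball, is continuous in the radius. It tends to $0$ with the radius, because points have zero capacity for $d\ge2$. At radius $1/(3l)$, it is a fixed positive multiple of $l^2$. For large $l$, we can therefore choose the radius so that the eigenvalue is $1/2$.

Let $\varphi_1\ge0$ be the corresponding periodic eigenfunction, extended by zero and normalized to have mean square one. By the Poincaré inequality on the torus, the mean of $|\varphi_1-1|^2$ tends to $0$. In particular, the holes occupy a vanishing fraction of the volume. Put $\varphi_0\equiv1$.

Take $M$ disjoint translates of the cube $Q=[0,l]^d$. Enclose them in a bounded connected smooth open set whose volume exceeds theirs by at most $1$. For $\omega\in\{0,1\}^M$, form $\Omega_\omega$ by removing the periodic balls from the cubes with $\omega(a)=1$. This domain is smooth and connected.

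Let $\chi=\min\{1,\operatorname{dist}(\cdot,Q^c)/\sqrt l\}$. On cube $a$, consider the translate $\Psi_a$ of $l^{-d/2}\chi\varphi_i$, where $i=\omega(a)$. It belongs to $H_0^1(\Omega_\omega)$. With $\lambda=1+i/2$,
$$\big|\langle(L-\lambda)\Psi_a,\phi\rangle\big|=l^{-d/2}\Big|\int\nabla\chi\cdot(\varphi_i\nabla\phi-\phi\nabla\varphi_i)\Big|\le Cl^{-1/2}\|\phi\|_{H^1}.$$
Also, $\|l^{-d/2}f-\sum_a\Psi_a\|_{\Omega_\omega}\to0$.

By Lemma 7, assumptions (ii) and (iii) hold for every $\omega$ when $l$ is large. The same lemma shows that, up to an $L^2$ error $o(l^{d/2})$, the solution equals $1$ on the unperforated cubes and $2/3$ on the perforated ones.

Let $Z$ be the perforated cube, with $v_0=1$ and $v_1=2/3$. Then $\delta_0=(1/3-o(1))\,l^{d/2}$, while $\|u^\star\|\le(1+o(1))\sqrt{Ml^d}$. Since $1/100<1/60$, a family of $\frac1{100}$-accurate networks of size at most $N'$, one for each $\omega$, would satisfy the hypothesis of Lemma 8. This contradicts the choice of $M$. ∎
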